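# Two Pivots per Subproblem Make the Nontangential Cutting Plane Algorithm Finite on Nondegenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The nontangential cutting plane algorithm replaces the exact solution of a Dantzig–Wolfe subproblem by a few descent steps from the primal solution of the master problem. Its columns need not be vertices, so the usual proof of finite termination fails. This paper asks how many simplex pivots per subproblem restore finite termination. For nondegenerate linear programs with a bounded subproblem and a strictly feasible starting point, the answer is two, whatever the size of the program: a greatest improvement pivot followed by a Dantzig pivot. No rule with one pivot is finite on all such programs. Neither pricing rule alone is finite on all of them with any fixed number of pivots, and Dantzig's rule can even converge to a nonoptimal point. When the subproblem's feasible set is a box or a product of simplices, the two-pivot rule also reaches accuracy ε in a number of master iterations that is polynomial in the dimension and logarithmic in 1/ε and the scale of the data. If the dual solution is not unique, $m$ coupling constraints can force $m$ pivots.

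**Keywords:** Cutting Plane Algorithm, Decomposition, Pivot Rules, Finite Termination

## 1. Introduction

The problem studied here is the linear program

$$\text{P:}\quad f^*=\min\ f(x)=cx\quad\text{s.t.}\quad g(x)=Ax-b\le 0,\quad x\in X,$$

where $A$ has $m$ rows, $X=\{x\in R^n: Bx=d,\ x\ge0\}$ is bounded, and $B$ has full row rank $q$. Juxtaposed vectors denote a dot product, and $x(j)$ is the $j$th component of $x$. Throughout, a point $x_0\in X$ with $g(x_0)<0$ is given. With $\ell(x,u)=f(x)+ug(x)$, the Lagrangian subproblem and the dual problem are

$$\text{S}[u]:\ \ L(u)=\min_{x\in X}\ell(x,u),\qquad\qquad \text{D}:\ \ \max_{u\ge0}L(u).$$

Lawphongpanich [2001] proposed the following method, in which $\Gamma$ represents a truncated run of a descent algorithm for the subproblem.

**The nontangential cutting plane algorithm (NCPA)**

Step 0: Take $x_0$ as the first column and set $k=1$.

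Step 1: Find an optimal solution $(w_k,u_k)$ and optimal multipliers $\pi^k$ of the master problem

$$\text{M}[k]:\quad \max\ w\quad\text{s.t.}\quad w\le \ell(x_i,u)\ \ (i=0,\dots,k-1),\quad u\ge0 .$$

Step 2: Form $y_k=\sum_{i<k}\pi_i^kx_i$ and compute $x_k\in\Gamma(y_k,u_k)$. Stop if $\ell(x_k,u_k)=w_k$. Otherwise increase $k$ by one and return to Step 1.

Lawphongpanich proves subsequential convergence when $\Gamma$ is a closed descent map. His experiments on linear programs meet a difficulty: $y_k$ need not be a vertex, so it supplies no basic solution from which to start the simplex method. He uses an active set code instead, finds five iterations too few, and settles on about half of what an exact solution takes.

This suggests a question. The simplex method and Dantzig–Wolfe decomposition are both finite. *How many pivots from $y_k$ keep their combination finite?* A bounded number looks insufficient. The point $y_k$ may have many components that must vanish at the optimum, a pivot removes only one, and the master problem can restore it by mixing in an old column.

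Earlier results do not appear to answer the question. The finiteness proof of Dantzig and Wolfe [1960] covers any pricing method that returns an improving vertex (e.g., Lübbecke and Desrosiers [2005]), including one pivot from a vertex column in the master's basis. Recent termination results still assume a finite set of columns (Wang and Khir [2026]). For approximate subproblems whose solutions range over a continuum, Zakeri et al. [2000], Luna et al. [2014] and Larsson et al. [2015] establish convergence in the limit. The closest finiteness results that we know are those of García et al. [2003]. Their columns need not be vertices, but their master optimizes over an inner approximation of the feasible set itself, so no constraints are priced. As for speed, the exact cutting plane algorithm can take exponentially many iterations on convex problems (Nesterov [2004, Section 3.3.2]), and we know of no polynomial bound for it even when $X$ is a box.

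We show that, for nondegenerate programs, the least sufficient number of pivots is exactly two. One pivot secures convergence, and the other removes the unwanted components in a fixed order. A similar division into progress steps and support-reducing steps appears, without a master problem, in the circuit algorithm of Dadush et al. [2024].

Section 2 states the rule and proves a rate of convergence and finite termination. Section 3 shows that one pivot is too few, that neither pricing rule suffices alone, and that uniqueness of the dual solution cannot be dropped.

## 2. A Two-Pivot Algorithm

Linear programming duality for M[$k$] gives

$$\ell(x_i,u_k)\ge w_k\ \text{ for all } i<k,\ \text{ with equality if }\pi_i^k>0. \tag{1}$$

It also shows that $y_k$ is feasible for P, that $f(y_k)=w_k$, and that $u_kg(y_k)=0$. Hence

$$\ell(y_k,u_k)=w_k,\qquad \ell(y_k,u)\le w_k\ \text{ for all }u\ge0. \tag{2}$$

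The sequence $\{w_k\}$ is nonincreasing. Write $\Delta_k=w_k-f^*$ and $G_k=w_k-L(u_k)$, so that $0\le\Delta_k\le G_k$. The results of this section hold for every choice among optimal master solutions.

We call P *nondegenerate* if it satisfies the following conditions.

(A1) Every vertex of $X$ has exactly $q$ positive components.

(A2) Problem D has a unique solution $u^*$.

(A3) The positive components of the optimal reduced cost vector $\rho$ of S[$u^*$] are distinct.

The vector $\rho\ge0$ is unique under (A1), and it satisfies

$$\ell(x,u^*)=f^*+\rho x\quad\text{whenever } Bx=d. \tag{3}$$

For fixed $A$ and $B$, these conditions fail only for $(b,c,d)$ in a finite union of hyperplanes. Indeed, each basic variable of $X$, or of P with slacks added, is a nonzero linear function of $(b,d)$. A nondegenerate optimal basis determines the dual solution. Finally, the difference between two nonbasic reduced costs is a nonzero linear function of $c$.

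**Pivots.** Assume (A1) from now on. We pivot from an arbitrary $x\in X$ as in the convex simplex method of Zangwill [1967], allowing nonbasic variables to be positive (see also Murtagh and Saunders [1978]). Choose a basis by scanning the columns of $B$ in order of decreasing $x(j)$ and skipping dependent ones.

This greedy choice maximizes the smallest basic component. Every $x\in X$ is componentwise at least $1/(n+1)$ times some vertex. By (A1), there is therefore a $\tau>0$, depending only on $X$, such that all basic components are at least $\tau$.

For nonbasic $j$, let $h^j$ be the solution of $Bh=0$ that equals one at $j$ and zero at the other nonbasic indices. With $c_u=c+A^Tu$, the reduced cost of $j$ is $c_uh^j$. The variable is *eligible* if its reduced cost is negative, or if its reduced cost and $x(j)$ are both positive. A *pivot* on an eligible variable moves along $h^j$ or $-h^j$, whichever decreases $\ell(\cdot,u)$, as far as $X$ allows. The step has positive length.

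A *greatest improvement* pivot selects an eligible variable that gives the largest decrease. A *Dantzig* pivot selects one with the largest absolute reduced cost. Ties are broken arbitrarily, and a pivot is skipped if no variable is eligible.

**The two-pivot rule for Step 2**

Step 2a: From $y_k$, make a greatest improvement pivot for S[$u_k$]. Call the result $x_k'$.

Step 2b: From $x_k'$, make a Dantzig pivot for S[$u_k$]. Call the result $x_k$.

The first lemma is the usual decomposition argument for greedy augmentation (cf. De Loera et al. [2015]). Let $K$ bound the components of points in $X$, and let $H\ge1$ bound the absolute entries of the vectors $h^j$ over all bases.

**Lemma 1:** There is a $\gamma\in(0,1]$, depending only on $X$, such that a greatest improvement pivot from $x$ decreases $\ell(\cdot,u)$ by at least $\gamma(\ell(x,u)-L(u))$.

**Proof:** Let $\bar x$ solve S[$u$], and suppose that $G=\ell(x,u)-L(u)>0$. Since $\bar x-x=\sum_j(\bar x(j)-x(j))h^j$, summed over nonbasic $j$, some $j$ satisfies

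$$(\bar x(j)-x(j))\,c_uh^j\le -G/n .$$

This variable is eligible. For $\theta=\tau/(KH)\le1$, the point $x+\theta(\bar x(j)-x(j))h^j$ lies in $X$. The pivot on $j$ goes at least this far, so $\gamma=\theta/n$ suffices. ∎

In particular, if no variable is eligible at $y_k$, then $y_k$ solves S[$u_k$]. By (2), NCPA stops exactly in this case. Then $L(u_k)=w_k=f(y_k)$, so $y_k$ and $u_k$ are optimal.

Let $E$ be the number of directions $\pm h^j$ over all bases, up to positive scaling, and fix one representative of each. The *pattern* of an iteration is the sequence of directions along which it moves.

**Lemma 2:** Suppose that iterations $i<k$ have the same nonempty pattern, with first direction $h$. If the first pivot of iteration $i$ is the step $t_ih$, then

$$0<t_i\,|c_{u_k}h|\le w_i-w_k .$$

**Proof:** Every direction in the pattern decreases $\ell(\cdot,u_k)$, because iteration $k$ uses it. The vector $x_i-y_i$ is $t_ih$ plus a nonnegative combination of these directions. By (1) and (2),

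$$w_k\le\ell(x_i,u_k)\le\ell(y_i,u_k)+t_i\,c_{u_k}h\le w_i-t_i\,|c_{u_k}h| . \qquad∎$$

The last inequality is the benefit of starting from $y_i$. A vertex column may violate the coupling constraints, and then (2) has no counterpart.

For a function $\phi$ on $X$, let $\operatorname{var}\phi=\max_X\phi-\min_X\phi$, and set

$$V=\operatorname{var}f\,\Big(1+\sum_{p=1}^m\frac{\operatorname{var}g_p}{|g_p(x_0)|}\Big).$$

From $f^*\le w_k\le\ell(x_0,u_k)$ we obtain $u_k(p)\,|g_p(x_0)|\le\operatorname{var}f$. Thus $\operatorname{var}\ell(\cdot,u_k)\le V$ and $\Delta_k\le V$ for all $k$.

**Theorem 1:** Assume (A1). Suppose that each iteration makes at most $r$ pivots, the first of which is a greatest improvement pivot. For $0<\varepsilon\le V$, the number of iterations with $G_k>\varepsilon$ is at most

$$4(E+1)^r\,\Lambda/\gamma,\qquad\text{where }\Lambda=1+\ln(V/\varepsilon).$$

If $X$ is a product of simplices, each with at most $\sigma$ variables, the number is at most $4(n\sigma)^{r+1}\Lambda$.

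**Proof:** Every iteration counted makes a pivot, and there are at most $(E+1)^r$ patterns. Fix a pattern with first direction $h$, and let $k_0<\dots<k_N$ be iterations with this pattern and with $G_k>\varepsilon$. Put $a_l=|c_{u_{k_l}}h|$. Lemma 1 gives

$$t_{k_l}a_l\ge\gamma\max\{\varepsilon,\Delta_{k_l}\}. \tag{4}$$

Dividing the inequality of Lemma 2 by (4) yields

$$\frac{a_{l+1}}{a_l}\le\frac{\Delta_{k_l}-\Delta_{k_{l+1}}}{\gamma\max\{\varepsilon,\Delta_{k_l}\}}\le\frac1\gamma\int_{\Delta_{k_{l+1}}}^{\Delta_{k_l}}\frac{d\xi}{\max\{\varepsilon,\xi\}} .$$

The intervals of integration lie in $[0,V]$ and do not overlap, so the integrals sum to at most $\Lambda$. For $N\ge1$, the arithmetic–geometric mean inequality gives

$$a_N/a_0\le\big(\Lambda/(\gamma N)\big)^N. \tag{5}$$

The first pivot of iteration $k_N$ traverses a segment of $X$. Evaluating $\ell(\cdot,u_{k_0})$ at its ends shows that $t_{k_N}a_0\le V$. Together with (4), this implies

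$$a_N/a_0\ge\gamma\varepsilon/V\ge\gamma e^{-\Lambda}\ge e^{-\Lambda/\gamma}, \tag{6}$$

where the last step uses $\ln(1/\gamma)\le\Lambda(1/\gamma-1)$. If $N\ge e\Lambda/\gamma$, then (5) gives $a_N/a_0\le e^{-N}$, which contradicts (6). Hence $N+1\le4\Lambda/\gamma$, and the first bound follows.

In a product of simplices, each direction transfers mass between two variables of one simplex, so $E+1\le n\sigma$. The basic variable of a simplex is its largest and carries at least $1/\sigma$ of its mass. The proof of Lemma 1 therefore works with $\theta=1/\sigma$, which gives $\gamma=1/(n\sigma)$. ∎

A box is the case $\sigma=2$. There, one pivot per subproblem reaches accuracy $\varepsilon$ in $O(n^2\Lambda)$ iterations and the two-pivot rule in $O(n^3\Lambda)$. The coupling constraints enter only through $\ln V$. These bounds count master iterations, not arithmetic operations.

The next theorem is the main result.

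**Theorem 2:** Under (A1)–(A3), NCPA with the two-pivot rule stops after finitely many iterations with optimal solutions of P and D.

**Proof:** Suppose that it never stops. By Theorem 1, $G_k\to0$, and so $w_k\to f^*$. The function $L$ is concave and piecewise linear, and $u^*$ is its only maximizer over $u\ge0$. Hence there is a $\mu>0$ with

$$\mu\|u_k-u^*\|\le f^*-L(u_k)\le G_k, \tag{7}$$

and $u_k\to u^*$.

Let $Z=\{j:\rho(j)>0\}$, and list its elements as $j_1,j_2,\dots$ in order of decreasing $\rho(j)$. Let $x$ be either $y_k$ or $x_k'$. Since $\ell(x,u_k)\le w_k$, equation (3) gives

$$0\le\rho x\le\Delta_k+(u^*-u_k)g(x)\to0 .$$

For large $k$, it follows that $x(j)<\tau/H$ for all $j\in Z$. The basis chosen at $x$ is then disjoint from $Z$, so $\rho h^j=\rho(j)$ for every nonbasic $j$. By (3), the reduced costs at $x$ are

$$c_{u_k}h^j=\rho(j)+(u_k-u^*)Ah^j=\rho(j)+O(\|u_k-u^*\|), \tag{8}$$

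uniformly over the finitely many bases. Two properties therefore hold for all large $k$.

(i) Neither pivot increases a component in $Z$. These variables are nonbasic and have positive reduced costs.

(ii) If $x_k'$ has a positive component in $Z$, then Step 2b reduces the first such component in the list to zero. By (8) and (A3), Dantzig's rule selects this variable. No basic variable blocks the step, because each changes by less than $H\cdot\tau/H=\tau$.

We now show by induction on $t$ that $y_k$ vanishes at $j_1,\dots,j_t$ for all large $k$. Choose $k'$ such that, for $k\ge k'$, properties (i) and (ii) hold and $y_k$ vanishes at $j_1,\dots,j_{t-1}$. By (i), $x_k'$ also vanishes at these indices. Consequently,

$$x_k(j_t)=0\quad\text{for all }k\ge k',$$

by (ii) if $x_k'(j_t)>0$ and by (i) otherwise. Only finitely many columns $x_i$ thus have $x_i(j_t)>0$. For each of them, (3) gives

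$$\ell(x_i,u_k)-w_k\to\rho x_i>0\quad\text{as }k\to\infty .$$

By (1), all these columns eventually have weight zero. Hence $y_k(j_t)=0$ for all large $k$, which completes the induction.

It follows that $\rho y_k=0$, that is, $\ell(y_k,u^*)=f^*$, for all large $k$. Moreover, if $u^*(p)>0$, then eventually $u_k(p)>0$ and hence $g_p(y_k)=0$. So $u^*g(y_k)=0$, and

$$w_k=f(y_k)=f^*\quad\text{for all large }k.$$

Two of these iterations, $i<k$, must have the same nonempty pattern. Lemma 2 then gives $w_k<w_i$, a contradiction. ∎

Condition (A3) serves only to give the second pivot a fixed order of priority. It can be removed by combining the least index rule of Bland [1977] with a square root threshold of the kind used by Facchinei et al. [1998].

**Corollary 1:** Let $\delta_k$ be the decrease obtained in Step 2a. In Step 2b, pivot instead on the eligible variable of least index whose absolute reduced cost exceeds $\sqrt{\delta_k}$, if there is one. Then NCPA is finite under (A1) and (A2) alone.

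**Proof:** Suppose that it never stops. Lemma 1, (2) and (7) give $\gamma\mu\|u_k-u^*\|\le\delta_k\le G_k\to0$, and $\delta_k>0$. By (8), the reduced costs outside $Z$ are $O(\delta_k)$, while those in $Z$ have positive limits. For large $k$, the threshold is therefore exceeded by exactly the variables in $Z$. Property (ii) holds with $Z$ listed by index, and the rest of the proof of Theorem 2 is unchanged. ∎

## 3. Lower Bounds and Examples

In all the examples, $X$ is a box, put in standard form by adding slacks, so (A1) holds. A pivot then moves one coordinate to the bound favored by its coefficient in $\ell(\cdot,u)$. The absolute value of that coefficient is the absolute reduced cost. A coordinate is eligible when its coefficient is nonzero and it is not already at that bound. Note also that $u_1=0$ and $y_1=x_0$.

### One Pivot

The first lower bound applies to every rule, even one that knows the solution, uses the whole history, or takes partial steps.

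**Theorem 3:** Let $\alpha>1$ and $0<b<2$, and consider the nondegenerate program

$$\min\ \alpha z-v\quad\text{s.t.}\quad v-z-b\le0,\quad (z,v)\in[0,3]^2,$$

with $x_0=(3,2)$. If each $x_k$ differs from $y_k$ in at most one coordinate, then no $y_k$ is optimal.

**Proof:** The unique solutions are $(z,v)=(0,b)$ and $u^*=1$, and $\rho$ has one positive component. We show by induction that $v>b$ at every $y_k$. Feasibility then forces $z>0$. The claim holds for $y_1=x_0$, so assume that it holds before iteration $k$.

A column with $z=0$ must have been obtained by changing $z$. It therefore has $v>b$ and violates the coupling constraint. A convex combination of such columns also violates it, so $z>0$ at $y_k$.

If $u_k>0$, the constraint is tight at $y_k$, and $v=z+b>b$. If $u_k=0$, then by (1) each column $x_i$, $i\ge1$, with positive weight has $f(x_i)=w_k\le f(y_i)$. It was thus not obtained by lowering $v$. All columns with positive weight then have $v>b$, and so does $y_k$. ∎

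Theorems 2 and 3 together show that two is the least sufficient number of pivots for nondegenerate programs.

### One Pricing Rule

Each rule in Steps 2a and 2b fails alone, even when a single further pivot would solve every subproblem exactly.

**Theorem 4:** For every $r\ge2$, there are nondegenerate programs with one coupling constraint, over a box of dimension $r+1$, on which every master problem has unique primal and dual solutions and the following occurs.

(a) With $r$ Dantzig pivots per subproblem, $y_k$ converges to a nonoptimal point.

(b) With $r$ greatest improvement pivots per subproblem, no $y_k$ is optimal.

**Proof:** (a) Choose distinct positive weights $\alpha_1,\dots,\alpha_{r-1}$ that sum to one, none equal to $1/17$, and put $R=5/\min_j\alpha_j$. The variables are $s,z_1,\dots,z_{r-1}\in[0,1]$ and $\tilde v\in[0,6R]$. With $z=\sum_j\alpha_jz_j$ and $v=\tilde v/R$, let

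$$f=-2s+20z-v,\qquad g=s-3z+v-2 .$$

The coefficients of $s$, $z_j$ and $\tilde v$ in $\ell(\cdot,u)$ are $u-2$, $\alpha_j(20-3u)$ and $(u-1)/R$. Hence

$$L(u)=-2u+\min\{0,u-2\}+\min\{0,20-3u\}+6\min\{0,u-1\}.$$

The unique maximizer is $u^*=1$, with $f^*=-3$. The positive components of $\rho$ are $1$ and the numbers $17\alpha_j$, so (A3) holds.

The $z_j$ stay equal to one another, and we write points as $(s,z,v)$. Start from $x_0=(1,1,0)$, whose cut is $18-4u$. At $u_1=0$ exactly $r$ variables are eligible, and $x_1=(1,0,6)$, with cut $-8+5u$. Therefore $u_2=26/9$ and $y_2=(1,5/9,8/3)$.

Suppose that $26/9\le u_k<5$ and that $y_k$ has $s>0$, $z>0$ and $v=v_k>2$. The coefficient of $s$ is at least $8/9$, and that of $z_j$ exceeds $5\alpha_j$. The coefficient of $\tilde v$ lies between $0$ and $4/R$, which is smaller than all of these. The $r$ pivots thus produce $x_k=(0,0,v_k)$, with cut $-v_k+(v_k-2)u$.

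Every cut except that of $x_0$ is increasing in $u$. The new one cuts off $(w_k,u_k)$, so it meets the cut of $x_0$ to the right of all the others. The master solution is therefore unique, and

$$u_{k+1}=1+\frac{16}{v_k+2},\qquad y_{k+1}=\Big(\frac{v_k-2}{v_k+2},\ \frac{v_k-2}{v_k+2},\ \frac{4v_k}{v_k+2}\Big).$$

Since $u_k<u_{k+1}<5$ and $v_{k+1}>2$, the suppositions persist. Solving the recursion gives $v_k=2/(1-2^{-k})$. Hence $y_k\to(0,0,2)$, whose objective value is $-2>f^*$.

(b) The variables are $z,v_1,\dots,v_r\in[0,1]$, with

$$f=z-\sum_jv_j,\qquad g=\sum_jv_j-r+\tfrac14 .$$

Here $u^*=1$ is unique, $f^*=\frac14-r$, and $\rho$ has one positive component. (The primal solution is not unique, which (A1)–(A3) allow.) Also

$$\ell(x,u)=f^*+z+(u-1)g(x).$$

Let $x_0$ have $z=v_r=1$ and all other coordinates zero, so that $g(x_0)=\frac54-r<0$. At $u_1=0$ exactly $r$ variables are eligible. The column $x_1$ has $z=0$ and all $v_j=1$, and its cut is $f^*+(u-1)/4$.

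We claim that for $k\ge2$ the point $y_k$ has $z=\Delta_k>0$ and all $v_j\ge3/4$, and that $u_k-1=4\Delta_k$. For $k=2$ this holds because $y_2$ gives weight $1/(4(r-1))$ to $x_0$ and the rest to $x_1$.

Given the claim for $k$, a pivot on any $v_j$ gains at least $3\Delta_k$, whereas a pivot on $z$ gains $\Delta_k$. So $x_k$ has $z=\Delta_k$ and all $v_j=0$. Its cut is decreasing and cuts off $(w_k,u_k)$, while that of $x_1$ remains the only increasing cut. The unique master solution therefore gives weight $1/(4r)$ to $x_k$ and the rest to $x_1$. The claim follows for $k+1$, with $\Delta_{k+1}=\Delta_k/(4r)>0$. ∎

Part (a) resembles the jamming of feasible direction methods on nonlinear problems (Wolfe [1972]). Here, however, the subproblem algorithm is finite. It is the master problem that keeps returning the same variables to small positive values. The map is not closed, so the convergence theorem of Lawphongpanich [2001] is not contradicted.

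Table 1 lists the exact iterates for the program in part (a) with $r=2$. The two methods agree until the pivots of the third iteration, where the greatest improvement pivot moves $v$.

| $k$ | Two Dantzig pivots: $u_k$ | $w_k$ | $x_k$ | Two-pivot rule: $u_k$ | $w_k$ | $x_k$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 18 | (1, 0, 6) | 0 | 18 | (1, 0, 6) |
| 2 | 26/9 | 58/9 | (0, 0, 8/3) | 26/9 | 58/9 | (0, 0, 8/3) |
| 3 | 31/7 | 2/7 | (0, 0, 16/7) | 31/7 | 2/7 | (1/7, 0, 0) |
| 4 | 71/15 | −14/15 | (0, 0, 32/15) | 9/8 | −19/8 | (1, 0, 0) |
| 5 | 151/31 | −46/31 | (0, 0, 64/31) | 1 | −3 | stop |
| limit | 5 | −2 | (0, 0, 2) | | | |

Table 1: Iterates for a program with optimal value −3.

### Degenerate Programs

Without (A2), no constant number of pivots suffices.

**Theorem 5:** Let $m\ge2$, and consider

$$\min\ \sum_{p=1}^m x(p)\quad\text{s.t.}\quad x(p+1)-2x(p)\le0\ \ (p=1,\dots,m),\quad x\in[0,1]^m,$$

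with indices taken modulo $m$ and $x_0=(1,\dots,1)$. If each $x_k$ differs from $y_k$ in fewer than $m$ coordinates, then no $y_k$ is optimal.

**Proof:** The origin is the only optimal solution. If a feasible point has one zero coordinate, the constraints force all its coordinates to be zero. Suppose that $y_k$ is the first iterate equal to the origin. The origin is a vertex of $X$, so it equals some column $x_i$ with $1\le i<k$. But $y_i$ is feasible and nonzero, and so it differs from $x_i$ in all $m$ coordinates. ∎

Two questions remain open. We do not know whether, without (A2), some number of pivots depending only on $m$ always suffices. Also, Theorem 1 bounds the iterations needed for a given accuracy, but Theorem 2 gives no bound on the iteration at which the algorithm stops exactly.
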